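# Private Post-GAN Boosting with Non-Private Discriminators

Claude

*Autonomous unpublished manuscript*

## Abstract

Private post-GAN boosting (PGB) reweights a pool of generated samples to fool the discriminators that were stored during private GAN training. It promises nothing about a discriminator trained afterwards. We ask whether the pool can be privately reweighted against *every* discriminator in a class, when the only way to search the class is to train a discriminator without privacy. We propose *Hidden PGB*, which does so under pure differential privacy, with polynomially many calls to a best-response oracle and time nearly linear in the pool size. Up to polylogarithmic factors, it is as accurate as the exponential mechanism over an optimal net of all reweightings. For each pool and each class closed under complement, we show that no purely private algorithm does substantially better in the worst case over the scores of the real records. For $n$ records and a class of pseudo-dimension $v$, the error is $\tilde O((v/n\varepsilon)^{1/3})$. Earlier polynomial-time techniques give error polynomial in the pool size.

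## 1 Introduction

Sensitive datasets are increasingly shared in the form of differentially private synthetic data. The recipient can study the synthetic records with any tool, including one that the curator did not anticipate. The records should therefore pass as large a family of tests as possible.

Neunhoeffer, Wu and Dwork (2021) improve the output of a private GAN by *post-GAN boosting*. They collect samples from the generators of all epochs into a pool $B$, and privately reweight the pool against the discriminators of all epochs. The stored discriminators are convenient because they are already private and are few enough to enumerate. However, they form a tiny part of the architecture. A newly trained network may easily separate the reweighted pool from the data, even when another reweighting would have fooled it.

In this paper, we let the distinguisher play an entire class $\mathcal D$, which may be infinite. We reach $\mathcal D$ only through the step used in *Non-Private* PGB: find the best discriminator between the real data and a given reweighting. Such a discriminator may contain whole records, so it can never be published. We make no assumption that the pool covers or resembles the data.

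Without a limit on running time, one would apply the exponential mechanism to a net of all reweightings, as Blum, Ligett and Roth (2008) do. Let $\rho$ be the resulting error scale, defined in Section 3.1. Our method, *Hidden PGB*, comes within $O(\rho\log^6(n|B|))$ of the value of the game in oracle-polynomial time. It needs neither the net nor its size. We also prove a nearly matching lower bound for each individual table of discriminator scores on the pool. A single algorithm is thus nearly optimal for all tables at once.

To derive the method, we place the pool at the leaves of a binary tree and push probability mass down one level at a time. Dividing the mass of a few nodes among their children is a low-dimensional convex problem, which can be solved privately. The difficulty is that the number of nodes doubles at each level, and which nodes can be spared depends on the data. We show that once the nodes sufficiently outnumber the metric entropy of the table, a *random* proposal for eliminating nodes can be followed almost entirely at little cost. We reward agreement with such a proposal in the convex objective. This keeps the number of nodes small, although the algorithm never computes a distance or a net.

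**Related work.** PGB and the closely related PMW$^{\rm Pub}$ (Liu et al., 2021) run MWEM (Hardt et al., 2012) on a restricted support. They enumerate their queries, and a class of VC dimension $v$ can label the pool in $|B|^{\Theta(v)}$ ways. Sampling the exponential mechanism over the whole simplex takes polynomial time (Bassily et al., 2014), but its error bound $O(|B|/n\varepsilon)$ is vacuous when the pool is larger than the dataset. The purely private oracle-efficient method of Neel et al. (2019) has error quadratic in the size of a separator set, which here may be the whole pool. Block et al. (2024) give oracle-efficient private learners when the private distribution has bounded density with respect to a public one. When the data lie *in* the pool, Fitzsimons (2026) obtains a square-root rate under pure privacy. We show that this rate does not extend to the post-GAN game.

Using the value of a convex program as the score of an exponential mechanism follows Hopkins et al. (2022). The closest work in technique is the sketch-and-decode method of Chen et al. (2026), which samples a linear sketch and decodes it using structure such as restricted isometry. Our node weights can be seen as adaptively chosen sketches that require no such structure. Descending a tree of prefixes is familiar from private heavy hitters (Bassily et al., 2017). Our elimination step adapts the partial coloring argument of Beck (1981), together with the random targets and objectives of Rothvoss (2014) and Eldan and Singh (2018). The lower bound is a packing argument in the style of Hardt and Talwar (2010).

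## 2 Preliminaries

The dataset $X\in\mathcal X^n$ has empirical distribution $p_X$. We write $p(D)=\mathbb E_{x\sim p}[D(x)]$. Throughout, $n\ge2$, $|B|\ge 2$ and $0<\varepsilon\le1$. The notation $\tilde O$ hides powers of $\log(n|B|)$, and running times count operations on real numbers.

**Definition 1 (Pure differential privacy; Dwork et al., 2006).** An algorithm is $\varepsilon$-DP if replacing one record changes the probability of any set of outputs by a factor of at most $e^\varepsilon$.

Privacy parameters add under adaptive composition and are unaffected by post-processing. Replacing $k$ records changes probabilities by a factor of at most $e^{k\varepsilon}$.

Suppose each of $K$ candidates has a loss that changes by at most $\Delta$ when one record is replaced. The *exponential mechanism* (McSherry and Talwar, 2007) selects a candidate with probability proportional to $\exp(-\varepsilon\cdot\text{loss}/2\Delta)$. It is $\varepsilon$-DP, and its expected excess loss is $O(\Delta\log(2K)/\varepsilon)$.

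### 2.1 Post-GAN Boosting

The pool $B$ is public or was generated privately beforehand. Let $\Delta(B)$ be the set of distributions on it, and let $\mathcal D$ be a fixed class of functions $D:\mathcal X\to[0,1]$. The payoff of the post-GAN game, the loss of a reweighting, and the value of the game are
$$U(\phi,D)=p_X(D)+1-\phi(D),\qquad F(\phi)=\sup_{D\in\mathcal D}U(\phi,D),\qquad V=\min_{\phi\in\Delta(B)}F(\phi).$$
The error of a reweighting is $\operatorname{gap}(\phi)=F(\phi)-V\in[0,1]$. The function $F$ is convex, takes values in $[0,2]$, and changes by at most $1/n$ when one record is replaced.

**Definition 2 (Best-response oracle).** A best-response oracle is a deterministic procedure that, given $X$ and $\phi\in\Delta(B)$, returns some $D\in\mathcal D$ with $U(\phi,D)\ge F(\phi)-1/n$.

The oracle need not be private or stable.

## 3 Hidden Post-GAN Boosting

PGB publishes a strategy for each player. For a general class, the distinguisher's strategy cannot be published. Let $\mathcal D$ consist of the point indicators on an infinite domain, and let $X$ consist of $n$ copies of some $x\notin B$. Then $V=2$, and a mixture of discriminators that guarantees payoff $7/4$ puts weight at least $3/4$ on the indicator of $x$. An $\varepsilon$-DP algorithm that found such a mixture with probability $1/2$ would, on one fixed dataset, give probability at least $e^{-n\varepsilon}/2$ to infinitely many disjoint events. We therefore compute the reweighting alone.

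### 3.1 The Game Against All Discriminators.

The scores of the discriminators on the pool define a seminorm,
$$\|\phi-\phi'\|=\sup_{D\in\mathcal D}|\phi(D)-\phi'(D)|.$$
It is bounded by the total variation distance, and $F$ is $1$-Lipschitz with respect to it. Let $H(t)$ be the logarithm of the least number of closed balls of radius $t$, centered in $\Delta(B)$, that cover $\Delta(B)$.

**Definition 3.** The *critical radius* of $(B,\mathcal D)$ is
$$\rho=\inf\{t\ge 1/(n\varepsilon):\ H(t)\le n\varepsilon t\}.$$

The exponential mechanism over a smallest $2\rho$-net has expected gap $O(\rho)$. This is essentially the best guarantee that the table permits. For a class closed under $D\mapsto1-D$, call the domain *unrestricted* if every $y:\mathcal D\to[0,1]$ with $y(1-D)=1-y(D)$ is the score vector of some record. Adjoining such records to a domain does not change $\rho$.

**Theorem 1 (Lower Bound).** *Fix any pool and any class closed under complement, over an unrestricted domain. If an $\varepsilon$-DP algorithm, of any running time, has expected gap at most $\alpha$ on every dataset of size $n$, then*
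$$\max\Big\{4\alpha,\frac1{n\varepsilon}\Big\}\ge\frac{\rho}{6\lceil\log_2n\rceil}.$$

The proof is in the appendix. We now show how to approach $\rho$ efficiently. The algorithm needs neither of the assumptions in Theorem 1.

### 3.2 Boosting via Splitting and Thinning.

By duplicating samples we may assume $|B|=2^d$. Put the samples at the leaves of a complete binary tree in any order, and identify each node with the set of leaves below it. A *plan* $w$ consists of some nodes of equal depth, with nonnegative weights $w_S$ summing to one. Its value is the loss of its best completion:
$$G(w)=\min\Big\{F\Big(\sum_S w_S\phi_S\Big):\ \phi_S\in\Delta(S)\text{ for each node }S\text{ of }w\Big\}.$$
The plan consisting of the root has value $V$. A plan at depth $d$ is a reweighting, and its value is $F(w)$. On a fixed family of nodes, $G$ is a partial minimum of a convex function and is therefore convex. It changes by at most $1/n$ when a record is replaced. Reusing the same $\phi_S$ for two plans gives
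$$|G(w)-G(w')|\le\tfrac12\|w-w'\|_1.\tag{1}$$

We can evaluate $G$ by running Non-Private PGB inside each node, keeping the average payoff and discarding the discriminators. This leads to the only subroutine that touches the data.

**Lemma 1.** *Let $m\ge1$ be an integer, $k\le2m$ and $\varepsilon_0\le1$. Let $x\mapsto w(x)$ be an affine map from $[-1,1]^k$ to the plans on a fixed family of nodes, and let $\ell:[-1,1]^k\to[0,1]$ be affine. There is an $\varepsilon_0$-DP procedure* Minimize *that, with probability at least $1-e^{-m}$, returns a point minimizing $G(w(x))+\ell(x)$ to within $97m/(n\varepsilon_0)$. Its number of oracle calls is polynomial in $n,k,d$ and $\log(1/\varepsilon_0)$, and its remaining time is $|B|$ times such a polynomial.*

The algorithm has one parameter $m$, which limits the size of a plan. Set
$$\eta=\frac1{16n^2},\quad L=\Big\lceil\log_2\frac{16}\eta\Big\rceil,\quad R=65dL,\quad\varepsilon_0=\frac\varepsilon R,\quad t=\frac m{n\varepsilon_0},\quad\tau=2^{16}t.$$

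> **Algorithm 1: Hidden PGB**
>
> **Require:** dataset $X$, pool $B$, best-response oracle, budget $\varepsilon$, integer $m\ge1$.
>
> If $\tau>1/2$, return the uniform distribution. Otherwise **initialize** $w$ to the root with weight one.
>
> **Repeat** for at most $R$ rounds, stopping once $w$ has depth $d$:
>
> 1. Set up one of the following two problems.
>    - **Split**, if $w$ has fewer than $2m$ nodes. In $w(x)$, replace each node $S$ by its two children, with weights $w_S(1\pm x_S)/2$. Let $\ell=0$.
>    - **Thin**, otherwise. Choose $m$ disjoint pairs of nodes $(S_i,S_i')$ with $w_{S_i}\le w_{S_i'}$. In $w(x)$, give them weights $w_{S_i}(1+x_i)$ and $w_{S_i'}-x_iw_{S_i}$, and leave the other weights unchanged. Draw $\xi$ uniformly from $\{\pm1\}^m$. Let $\ell(x)=\tau P(x)/m$, where $P(x)=\sum_i(1-\xi_ix_i)$.
> 2. Obtain $x$ from Minimize with budget $\varepsilon_0$, and set $w\leftarrow w(x)$.
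> 3. **Prune** all nodes of weight below $\eta$, and add their weight to the heaviest node.
>
> **Return** the distribution that spreads each $w_S$ uniformly over $S$.

Steps 1 and 3 depend only on earlier outputs and fresh randomness. Composition over the rounds therefore gives privacy. Lemma 1 gives the running time, since $\tau\le1/2$ forces $m\le n\varepsilon_0$.

**Theorem 2 (Privacy Guarantee).** *With any best-response oracle and any $m$, Hidden PGB is $\varepsilon$-DP. It makes $\operatorname{poly}(n,\log|B|)$ oracle calls and takes $|B|\operatorname{poly}(n,\log|B|)$ additional time.*

**Theorem 3 (Approximate Optimality).** *Let $\beta\in(0,1)$, and suppose that $m\ge2^{21}\big(H(t)+\log(4R/\beta)\big)$. With probability at least $1-\beta$, the output satisfies*
$$\operatorname{gap}(\phi)\le dL\tau=O\Big(\frac{m\log^2|B|\,\log^2n}{n\varepsilon}\Big).$$

We outline the argument here and give the details in the appendix. Splitting loses only the error of Minimize. In a thinning round, the $2^m$ corners of the cube give $2^m$ reweightings, so one ball of the net contains an $e^{-H(t)}$ fraction of them. By concentration, it contains a corner $a$ near $\xi$ and a corner $a'$ near $-\xi$. The move $(a-a')/2$ nearly equals $\xi$, yet no discriminator detects it by more than $t$. Minimize must therefore either follow $\xi$ closely or decrease $G$. Following $\xi$ shrinks about half of the lighter weights by a large factor and at most doubles any weight. A potential that combines $G$ with the logarithms of the weights accounts for both cases.

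**Extension to an unknown class.** The parameter $m$ need not be supplied. Run Algorithm 1 for every power of two $m\le n$, dividing a budget of $\varepsilon/2$ equally among the runs. Estimate the loss of each output with one oracle call. Then select an output by the exponential mechanism with budget $\varepsilon/2$.

**Corollary 1.** *This procedure is $\varepsilon$-DP and has the running time stated in Theorem 2. For every pool, class and dataset,*
$$\mathbb E[\operatorname{gap}(\phi)]=O\big(\rho\log^6(n|B|)\big).$$
*In the setting of Theorem 1, its expected gap is therefore $\tilde O(\alpha+1/n\varepsilon)$ whenever some $\varepsilon$-DP algorithm guarantees expected gap $\alpha$.*

**Extension to other objectives.** The upper bound never uses that $p_X(D)$ is an average. It holds when $p_X(D)$ is replaced by any $c_X(D)\in[0,1]$ of sensitivity $1/n$. It thus also solves linear programs over the simplex with private right-hand sides (Hsu et al., 2014) when the constraints are available only through an oracle for the most violated one.

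## 4 Theoretical Evaluation

We now evaluate the guarantee on specific classes. If every distribution on $B$ is within $t$ of the empirical distribution of $s$ pool samples, then $H(t)\le s\log|B|$.

**Bounded pseudo-dimension.** For a class of VC dimension or pseudo-dimension $v$, we may take $s=O(v/t^2)$ (Li et al., 2001). Hence
$$\mathbb E[\operatorname{gap}(\phi)]=\tilde O\big((v/n\varepsilon)^{1/3}\big).$$
Equivalently, $\tilde O(v/\alpha^3\varepsilon)$ records suffice to come within $\alpha$ of the best reweighting against the entire class.

**The cube root is necessary.** Let $1\le u\le n\varepsilon$ be an integer, let $h$ be the least power of two that is at least $(n\varepsilon/u)^{2/3}$, and let $B=[u]\times[h]\times\{\pm1\}$. A discriminator chooses, for each $i\in[u]$, a signed row $\sigma_i$ of an $h\times h$ Hadamard matrix $W$. It outputs $(1+s\sigma_i(j))/2$ on $(i,j,s)$. There are $(2h)^u$ discriminators, so $v\le u\log_2(2h)$ on any domain.

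For $z\in\{\pm1\}^{u\times h}$, let $\phi_z$ be uniform on the points $(i,j,z_{ij})$. Write $d_{\rm H}$ for Hamming distance. Since $\|Wy\|_\infty\ge\|y\|_2$,
$$\|\phi_z-\phi_{z'}\|=\frac1{2uh}\sum_i\|W(z_i-z_i')\|_\infty\ge\frac{d_{\rm H}(z,z')}{uh^{3/2}}.$$
The Gilbert–Varshamov bound provides at least $e^{uh/8}$ sign arrays at pairwise distance at least $uh/4$. At $t=1/(9\sqrt h)$ this gives $H(t)\ge uh/8>n\varepsilon t$, so $\rho=\Omega((u/n\varepsilon)^{1/3})$. By Theorem 1, the rate $(v/n\varepsilon)^{1/3}$ is optimal up to logarithms.

**Faster rates.** The same procedure improves on the cube root when the table allows it. For halfspaces in a fixed dimension $p\ge2$, we may take $s=O(t^{-2p/(p+1)})$ (Matoušek, 1995), and the gap is $\tilde O((n\varepsilon)^{-(p+1)/(3p+1)})$. For a table of rank $r$, a volume bound gives $H(t)\le r\log(3/t)$ for $t\le1$, and the gap is $\tilde O(r/n\varepsilon)$.

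**Limitations.** Privacy relies on the oracle meeting Definition 2, which heuristic network training does not certify. An oracle with a known larger error $\zeta\le1/2$ can be used by replacing $n$ with $\lfloor1/\zeta\rfloor$ in the parameters and upper bounds. Our optimality statement concerns pure privacy and unrestricted domains. Approximate privacy, or knowledge of the data domain, can allow smaller error. We have not optimized the constants or the polynomial running time, and we report no experiments.

## A Proofs

### A.1 Proof of Theorem 1

Let $t=\max\{4\alpha,1/n\varepsilon\}$, $k=\min\{n,\lceil4tn\rceil\}$ and $\gamma=k/n$. Fix $\phi_0\in\Delta(B)$. We first realize all reweightings within $2t$ of $\phi_0$ by datasets that differ in at most $k$ records.

For each $D$, let $a_D$ be the point of $[0,1-\gamma]$ nearest to $\phi_0(D)-\gamma/2$. If $\|\phi-\phi_0\|\le2t$, then $\phi(D)\in[a_D,a_D+\gamma]$, because either $\gamma\ge4t$ or $\gamma=1$. Let $X_\phi$ consist of $k$ records with scores $(\phi(D)-a_D)/\gamma$ and, if $k<n$, a further $n-k$ records with scores $a_D/(1-\gamma)$. These are valid score vectors, since $a_{1-D}=1-\gamma-a_D$. The average score of $D$ on $X_\phi$ is $\phi(D)$. On this dataset, $V=1$ and $\operatorname{gap}(\phi')=\|\phi'-\phi\|$.

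Suppose that $\phi_1,\dots,\phi_K$ lie within $2t$ of $\phi_0$ and are pairwise more than $t$ apart. By Markov's inequality, the output on $X_{\phi_j}$ is within $t/2$ of $\phi_j$ with probability at least $1/2$. These $K$ events are disjoint, and each has probability at least $e^{-k\varepsilon}/2$ on $X_{\phi_0}$. Therefore
$$\log K\le k\varepsilon+\log2\le4n\varepsilon t+2\le6n\varepsilon t.$$

For $s\ge t$, the same bound holds for points within $2s$ of $\phi_0$ that are pairwise more than $s$ apart. Indeed, we can contract them toward $\phi_0$ by the factor $t/s$ without leaving $\Delta(B)$. A maximal separated set is a cover, so every ball of radius $2s$ is covered by at most $e^{6n\varepsilon t}$ balls of radius $s$.

Let $J=\lceil\log_2n\rceil$. One ball of radius $2^Jt\ge1$ covers $\Delta(B)$. Halving the radius $J$ times gives $H(t)\le6Jn\varepsilon t$. Thus $H(6Jt)\le n\varepsilon\cdot6Jt$, and $\rho\le6Jt$. ∎

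### A.2 Proof of Lemma 1

**Evaluating a plan.** Multiplicative weights on at most $|B|$ experts, with gains in $[0,1]$ and learning rate $\sqrt{8\log|B|/T}$, has regret at most $\sqrt{T\log|B|/2}$ over $T$ steps (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). Run one copy in each node of $w$ for $T=\lceil n^2\log|B|\rceil$ steps. At step $j$, call the oracle on $\phi^j=\sum_Sw_S\phi_S^j$ to obtain $D^j$, and give each sample $b$ the gain $D^j(b)$. Let $\widehat G(w)$ be the average of $U(\phi^j,D^j)$.

Each term is at least $F(\phi^j)-1/n\ge G(w)-1/n$. Conversely, let $\phi^*$ be a best completion of $w$. Averaging the regret bounds with weights $w_S$ gives
$$\widehat G(w)\le\frac1T\sum_jU(\phi^*,D^j)+\frac1n\le G(w)+\frac1n.$$
Thus $\widehat G$ is a deterministic function within $1/n$ of $G$, and it changes by at most $3/n$ when a record is replaced.

**The target distribution.** Put $g(x)=G(w(x))+\ell(x)$ and $\hat g(x)=\widehat G(w(x))+\ell(x)$. The function $g$ is convex, with values in $[0,3]$. Comparing opposite points of the cube shows that $\|w(x)-w(y)\|_1\le\|x-y\|_\infty$ and $|\ell(x)-\ell(y)|\le\frac12\|x-y\|_\infty$. By (1), $g$ is $1$-Lipschitz in $\ell_\infty$.

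Divide the cube into $n^k$ cells of side $2/n$, and let $\lambda=n\varepsilon_0/12$. Define $\pi(x)\propto e^{-\lambda\hat g(x)}$ on the cell centers. Replacing a record changes $\pi(x)$ by a factor of at most $e^{6\lambda/n}=e^{\varepsilon_0/2}$. Any procedure whose output law is pointwise within $e^{\pm\varepsilon_0/4}$ of $\pi$ is therefore $\varepsilon_0$-DP.

Let $\mu$ be the log-concave distribution on the cube with density proportional to $e^{-\lambda g}$. On the cell of $x$, we have $\lambda|g-\hat g(x)|\le2\lambda/n\le1/6$. The density of $\mu$ on that cell is thus within a factor $e^{1/3}<2$ of $\pi(x)(n/2)^k$.

**Sampling.** We use a grid walk, following Applegate and Kannan (1991). The lazy Metropolis chain for $\pi$ proposes each adjacent cell with probability $1/4k$. Its stationary flow from a cell $x$ to an adjacent cell $y$ is $\min\{\pi(x),\pi(y)\}/4k$.

We apply the isoperimetric inequality for a log-concave measure on a convex body of diameter $\delta$ (Lovász and Simonovits, 1993). It states that every measurable partition $A_1,A_2,A_3$ satisfies
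$$\mu(A_3)\ge\frac{2\operatorname{dist}(A_1,A_2)}{\delta}\min\{\mu(A_1),\mu(A_2)\}.$$
Let $A$ be a union of cells with $\pi(A)\le1/2$, and take $A_3$ to be a vanishing layer around it. Since $\delta=2\sqrt k$, the density of $\mu$ integrates to at least $\pi(A)/(2\sqrt k)$ over the facets between $A$ and its complement. The facet between $x$ and $y$ contributes at most $n\min\{\pi(x),\pi(y)\}$. The chain therefore has conductance $\kappa\ge1/(8nk^{3/2})$.

After $s$ steps, a lazy reversible chain has relative pointwise error at most $(1-\kappa^2/2)^s/\min_x\pi(x)$ (Sinclair and Jerrum, 1989). Here $\min_x\pi(x)\ge n^{-k}e^{-n}$. A data-independent number of steps, polynomial in $n$, $k$ and $\log(1/\varepsilon_0)$, brings the error below $\varepsilon_0/8$. Minimize runs the chain this long from a fixed cell and returns the center of the final cell. This proves the claims about privacy and time.

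**Accuracy.** Let $x^*$ minimize $g$, with value $g^*$, and put $Z(\lambda)=\int e^{-\lambda(g-g^*)}$. Convexity gives $g((x+x^*)/2)-g^*\le(g(x)-g^*)/2$. A change of variables then gives $Z(\lambda)\ge2^{-k}Z(\lambda/2)$. By Markov's inequality,
$$\mu(g>g^*+8m/\lambda)\le2^ke^{-4m}.$$
The output falls in any cell with probability at most four times its $\mu$-measure, and $g$ on a cell is within $1/n$ of its value at the center. Except with probability $4\cdot2^{2m}e^{-4m}\le e^{-m}$, the output therefore has excess at most $8m/\lambda+1/n\le97m/(n\varepsilon_0)$. ∎

### A.3 Proof of Theorem 3

The bound is trivial if $\tau>1/2$, so assume $\tau\le1/2$. Then $4\le m\le n$. We first show that a random proposal can almost be followed.

**Lemma 2.** *Fix the plan $w$ and the pairs of a thinning round. With probability at least $1-3\exp(-m/2^{21})$, at least $7m/16$ of the signs $\xi_i$ are negative, and some $x\in[-1,1]^m$ satisfies*
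$$G(w(x))\le G(w)+t\qquad\text{and}\qquad P(x)\le m/512.$$

*Proof.* Let $(\phi_S)$ be a best completion of $w$, and put $\phi(x)=\sum_Sw_S(x)\phi_S$. This is an affine map from the cube into $\Delta(B)$, with $F(\phi(0))=G(w)$. By pigeonhole, some ball of radius $t$ contains $\phi(a)$ for all $a$ in a set $A\subseteq\{\pm1\}^m$ of density at least $e^{-H(t)}$. The set $A$ does not depend on $\xi$.

By McDiarmid's inequality, $d_{\rm H}(\xi,A)$ deviates from its mean by at least $s$ in a given direction with probability at most $e^{-2s^2/m}$. It equals zero with probability at least $e^{-H(t)}$, so its mean is at most $\sqrt{mH(t)/2}\le m/2048$. Hence it exceeds $m/1024$ with probability at most $\exp(-m/2^{21})$. The same holds for $d_{\rm H}(-\xi,A)$. By Hoeffding's inequality, fewer than $7m/16$ signs are negative with probability at most $e^{-m/128}$.

Outside these three events, choose $a,a'\in A$ nearest to $\xi$ and $-\xi$ respectively, and let $x=(a-a')/2$. Then
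$$P(x)=d_{\rm H}(\xi,a)+d_{\rm H}(-\xi,a')\le m/512.$$
Moreover, $\|\phi(x)-\phi(0)\|=\frac12\|\phi(a)-\phi(a')\|\le t$. Since $\phi(x)$ completes $w(x)$, we get $G(w(x))\le F(\phi(x))\le G(w)+t$. ∎

Apply Lemmas 1 and 2 conditionally on the preceding rounds. Their conclusions hold in every round with probability at least $1-4R\exp(-m/2^{21})\ge1-\beta$. We work on this event.

A plan always has fewer than $4m$ nodes. At the start of a round, all its weights are at least $\eta$. Define
$$\psi(a)=\log_2\max\{1,16a/\eta\},\qquad\Psi(w)=\sum_S\psi(w_S),\qquad\Phi(w)=G(w)+\frac{\tau}{64m}\Psi(w).$$
The function $\psi$ is nondecreasing and maps $[0,1]$ into $[0,L]$. It satisfies $\psi(2a)\le\psi(a)+1$, and $\psi(a/16)=\psi(a)-4$ whenever $a\ge\eta$. Below, $\Delta G$, $\Delta\Psi$ and $\Delta\Phi$ denote changes over one round.

**Pruning.** The mass moved is at most $4m\eta\le\min\{t,1/4m\}$, and the heaviest node has weight at least $1/4m$. That node at most doubles in weight. Pruning therefore raises $\Psi$ by at most $1$ and, by (1), raises $G$ by at most $t$.

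**Splitting rounds.** Every completion of $w$ completes some $w(x)$, so $\min_xG(w(x))=G(w)$. Including the pruning, $\Delta G\le98t\le\tau/512$ and $\Delta\Psi\le4mL$. Hence
$$\Delta\Phi\le\tau/512+\tau L/16\le\tau L/8.\tag{2}$$

**Thinning rounds.** Let $x$ be the output of Minimize. Compare it with the point from Lemma 2 and add the cost of pruning:
$$\Delta G+\frac\tau mP(x)\le t+\frac\tau{512}+97t+t\le\frac\tau{256}.\tag{3}$$

In each pair, one weight does not increase and the other at most doubles. The pair thus contributes at most $1$ to $\Delta\Psi$. If $1+x_i\le1/16$, it contributes at most $1-4$. Every index with $\xi_i=-1$ and $1+x_i>1/16$ adds more than $1/16$ to $P(x)$, whose terms are all nonnegative. So at least $7m/16-16P(x)$ indices satisfy $1+x_i\le1/16$. Including the pruning,
$$\Delta\Psi\le m-4\Big(\frac{7m}{16}-16P(x)\Big)+1\le-\frac m2+64P(x).$$
Together with (3), this gives
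$$\Delta\Phi\le\Delta G+\frac\tau mP(x)-\frac\tau{128}\le-\frac\tau{256}.\tag{4}$$

**Summing over rounds.** Initially $\Phi\le V+\tau L/8$. There are at most $d$ splitting rounds. By (2) and (4), at any point after $q$ thinning rounds,
$$V\le G(w)\le\Phi(w)\le V+\frac{dL\tau}4-\frac{q\tau}{256}.$$
Hence $q\le64dL$, and the total number of rounds is at most $64dL+d<R$. The loop therefore ends at depth $d$. The output $\phi$ is then the plan itself, so $F(\phi)=G(w)\le V+dL\tau$. ∎

### A.4 Proof of Corollary 1

Each estimated loss is within $1/n$ of $F$ and has sensitivity at most $3/n$. Privacy and running time follow from Theorem 2 and composition. There are $O(\log n)$ runs, so the final selection adds $O(\log n/n\varepsilon)=O(\rho\log n)$ to the expected gap.

Let $m$ be the least power of two that is at least $2^{21}(2n\varepsilon\rho+\log(4Rn))$. Since $n\varepsilon\rho\ge1$, we have $m=O(n\varepsilon\rho\log(n|B|))$. If $m>n$, the claimed bound is trivial. Otherwise one of the runs uses this $m$. In that run $t\ge m/(n\varepsilon)\ge2\rho$, so
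$$H(t)\le H(2\rho)\le2n\varepsilon\rho.$$
Theorem 3 applies with $\beta=1/n$ and budget $\Omega(\varepsilon/\log n)$. It bounds the gap of this run by
$$O\Big(\frac{m\log^2|B|\,\log^3n}{n\varepsilon}\Big)=O\big(\rho\log^6(n|B|)\big).$$
The failure event adds at most $1/n\le\rho$ in expectation. The last claim of the corollary follows from Theorem 1. ∎
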